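# Volatility of Volatility from Finitely Many Option Cross-Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free estimators of the spot volatility of volatility average a growing number of squared volatility increments. We show that short-dated options make this averaging unnecessary. If $d\ge2$ Brownian motions move the price and the short end of the smile, then $d+1$ consecutive cross-sections of option prices yield a consistent estimator. This holds for every model in our class when $d=2$, and generically when $d\ge3$. The class allows for arbitrarily many latent state variables and for price and volatility co-jumps of infinite variation. With accurate quotes and jumps of finite variation, the error is of order $\Delta^{1/2}$, where $\Delta$ is the time between cross-sections. The realized variance of exactly observed volatility achieves only $\Delta^{1/4}$. Both conclusions are sharp: no estimator is consistent with $d$ cross-sections, and none improves on $\Delta^{1/2}$ with any fixed number of them. When the number of cross-sections grows, the same estimator satisfies a feasible central limit theorem for every $d$.

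*JEL Classification:* C14, C58, G13.

*Keywords:* Characteristic function; identification; no-arbitrage restrictions; options; volatility of volatility.

## 1 Introduction

How strongly volatility fluctuates matters for hedging options, and it is a priced source of risk (Huang et al., 2019). It is also hard to measure. Estimators based on returns must first recover volatility and then compute its quadratic variation, so they converge slowly. See Vetter (2015), Li et al. (2022) and, for minimax rates under infinite variation jumps, Liu (2026).

Chong and Todorov (2024) remove the first difficulty by reading volatility off short-dated options. With $k$ increments sampled at distance $\Delta$, their estimator has error $k^{-1/2}$ at best, under the condition $k^2\Delta\to0$. This is the accuracy of an econometrician who sees the volatility at the sampling dates. It requires $k\to\infty$ and never goes below $\Delta^{1/4}$.

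At the other extreme, Bandi et al. (2023, 2026) fit the volatility of volatility to the options quoted at a single date. Chong and Todorov (2024) point out that the consistency of this approach has not been established. This raises a basic question: how many dates of option data does it take to learn the volatility of volatility without a model?

We show that the answer is finite, and we determine it. Let $d\ge2$ be the number of Brownian motions that locally move the price and the short end of the smile.

1. **$d+1$ dates suffice** (Theorem 4.1 and Proposition 4.2). This is always true for $d=2$ and generically true for $d\ge3$. The error can be as small as $\Delta^{1/2}$.
2. **$d$ dates do not suffice**, and the rate $\Delta^{1/2}$ cannot be improved with any fixed number of dates (Theorem 5.1). This remains so with very many, very accurate quotes.
3. **There is a gain for every $d$** (Theorem 4.3). As $k\to\infty$, the asymptotic variance of our estimator is at most $(1-\rho^2)^2$ times that of the realized variance of the true volatility, where $\rho$ is the spot correlation of price and volatility.

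The mechanism is easiest to see for $d=2$. Let $x$ be the log-price and write $\langle\cdot,\cdot\rangle$ for spot diffusive covariance. One cross-section reveals coefficients $c_2=\sigma^2/2$, $c_3$ and $c_4$, which describe the level, slope and curvature of the smile. Absence of arbitrage forces
$$2c_2=\langle x,x\rangle,\qquad 2c_3=\langle x,c_2\rangle,\qquad 6c_4=\langle c_2,c_2\rangle+2\langle x,c_3\rangle .$$
The target $\langle c_2,c_2\rangle$ is confounded with another covariance, which seems just as hard to estimate. With two Brownian motions and imperfect correlation, however, the increments satisfy $dc_3=\alpha_1\,dx+\alpha_2\,dc_2$ to first order. This regression has no error term, so two increments determine $\alpha_1$ and $\alpha_2$, whatever the Brownian shocks happen to be. Then
$$\langle c_2,c_2\rangle=6c_4-4\alpha_1c_2-4\alpha_2c_3 .\tag{1.1}$$
For general $d$ we use a whole hierarchy of such restrictions. We prove that it can be recovered from option prices at every order, even with jumps of infinite variation.

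The closest earlier result is due to Durrleman (2010). In continuous models, he expresses the dynamics of spot volatility through the shape and the dynamics of implied volatility, and the three restrictions above are a version of his. His formula takes the diffusion coefficient of the skew as an input. Aït-Sahalia et al. (2021) recover the model from a long option panel, assuming one Markov volatility factor. Without jumps, our hierarchy is the short-maturity limit of the cumulant recursion of Lacoin et al. (2023) and Friz et al. (2022); see also Alòs et al. (2020). It is the Fourier counterpart of the eikonal equation in Berestycki et al. (2004). That one date cannot be enough is suggested by the mimicking theorem of Gyöngy (1986). To our knowledge, neither consistency from a bounded number of dates nor the threshold $d+1$ has been obtained before.

We borrow several tools. Option-implied characteristic functions at high frequencies, combined across maturities, come from Todorov (2019, 2021) and Todorov and Zhang (2023). Other expansions of these functions to arbitrary order appear in Chong and Todorov (2023) and Bandi et al. (2025). Our estimator has the form of a control-variate correction. Resolving an unknown linear map by quadratic constraints is familiar from computer vision (Tomasi and Kanade, 1992).

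The results have a price. Each cross-section must be more accurate than in Chong and Todorov (2024), we assume more smoothness, and volatility may jump only when the price does. The analysis is asymptotic, and we report no finite-sample evidence.

Section 2 describes the model and Section 3 the option portfolios. Section 4 presents the estimator and Section 5 the lower bounds. Section 6 concludes. Appendix A derives the expansion of the characteristic function, and Appendix B contains the remaining proofs.

## 2 Setting

We work on a filtered space with a statistical measure $\mathbb P$ and a locally equivalent risk-neutral measure $\mathbb Q$. Interest rates and dividends are zero. The state $X=(X^1,X^2,\dots)$ has finitely or countably many coordinates. The first is the log-price $x$, and the others are latent. Under $\mathbb Q$,
$$dX^l_t=b_l(X_t)\,dt+s_l(X_t)^\top dW_t+\int_{\mathbb R\times E}\gamma_l(X_{t-},z,w)\,(\mu-\nu)(dt,dz,dw).\tag{2.1}$$
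Here $W$ is a standard Brownian motion of any finite dimension. The jump measure $\mu$ has compensator $\nu=\lambda(X_{t-},z,w)\,dt\,dz\,\pi(dw)$, where $\pi$ is a finite measure on a space $E$ of marks. We take $\gamma_1=z$, so that $z$ is the size of the price jump. The spot variance is $\sigma^2=|s_1|^2$.

A function of $X$ is *regular* if it depends on finitely many coordinates, is smooth, and is bounded together with each of its derivatives. A function of $(X,z,w)$ is *tempered* if it depends on finitely many coordinates of $X$, is smooth in $(X,z)$, and it and each of its derivatives are bounded by polynomials in $|z|$, uniformly in $(X,w)$.

**Assumption A.** The price $e^x$ is a $\mathbb Q$-martingale and $\sigma>0$. Each $b_l$ and $s_l$ is regular, each $\gamma_l$ is tempered, and $\lambda$ depends on finitely many coordinates of $X$. The mark space is a disjoint union $E_0\cup E_1$, and the following hold for all multi-indices $\alpha$ and all $j\ge0$.

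1. For $w\in E_0$, we have $\gamma_l(X,0,w)=0$ for all $l$, and $|\partial_X^\alpha\partial_z^j\lambda|\le C_{\alpha,j}|z|^{-1-r-j}e^{-|z|}$ for $z\ne0$. Here $r\in(0,2)\setminus\{1\}$. If $E_0$ is empty, we set $r=0$.
2. For $w\in E_1$, the function $\lambda$ is smooth in $(X,z)$ everywhere, and $|\partial_X^\alpha\partial_z^j\lambda|\le C_{\alpha,j}e^{-|z|}$.

The first type of mark covers tempered stable and double-exponential price jumps, with state jumps that are small when the price jump is small. The second covers, for example, Gaussian price jumps accompanied by volatility jumps of unrelated size.

A continuous deep Itô semimartingale in the sense of Chong and Todorov (2023), with bounded coefficients at every depth, has the form (2.1): let $X$ list the coefficients. Standard parametric models need their coefficients modified outside a compact set. None of the functions in (2.1) is known to the econometrician, and risk premia are unrestricted.

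For a function $f$ of the state, let $Df=\sum_ls_l\,\partial_lf$ be the diffusion coefficient of $f(X)$. We define the *smile coefficients* $c_j$ and their *loadings* $g_j$ recursively by
$$c_1=x,\qquad g_j=Dc_j,\qquad 2(j-1)c_j=\sum_{a=1}^{j-1}g_a^\top g_{j-a}\quad(j\ge2).\tag{2.2}$$
All of these except $c_1$ are regular, and $c_2=\sigma^2/2$. The name is justified in Section 3.

Fix a time $t$ and a $C^2$ function $F$ on $(0,\infty)$. Unless an argument is shown, $c_j$ and $g_j$ are evaluated at $X_t$. The spot diffusive variance of $F(\sigma^2)$ and its spot diffusive covariance with $x$ are
$$VV_t=4F'(\sigma_t^2)^2|g_2|^2,\qquad LV_t=4F'(\sigma_t^2)\,c_3.\tag{2.3}$$
These are the volatility of volatility and the leverage effect of Chong and Todorov (2024).

## 3 Option-Based Estimators of the Smile Coefficients

Let $O_{s,\tau}(y)$ be the price at time $s$ of the out-of-the-money option with tenor $\tau$ and log-strike $y$. By Carr and Madan (2001),
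$$\mathcal L_{s,\tau}(u):=\mathbb E^{\mathbb Q}_s\big[e^{\mathrm iu(x_{s+\tau}-x_s)}\big]=1-(u^2+\mathrm iu)e^{-x_s}\int_{\mathbb R}e^{(\mathrm iu-1)(y-x_s)}O_{s,\tau}(y)\,dy.\tag{3.1}$$

We observe the price and the options at the $k+1$ dates $t_i=t+i\Delta$, $i=0,\dots,k$. We use $m\ge2$ expiration dates $t+\theta_lT$, with fixed $1\le\theta_1<\dots<\theta_m$. The tenors at time $t_i$ are $T_{i,l}=\theta_lT-i\Delta$. A single frequency $u=u_0/\sqrt T$, with $u_0>0$ fixed, serves for all dates and tenors.

Let $\widehat{\mathcal L}_{i,l}$ be an estimate of $\mathcal L_{t_i,T_{i,l}}(u)$, such as the Riemann sum for (3.1) formed from noisy quotes. The quantities $T$, $\Delta$, $k$ and $\epsilon$ depend on an index $n\to\infty$.

**Assumption B.** The number $k$ is fixed or tends to infinity. We have $T\to0$, $k\Delta\le T/2$ and $\Delta\ge T^K$ for some $K$. Under $\mathbb P$,
$$\max_{i,l}\big|\widehat{\mathcal L}_{i,l}-\mathcal L_{t_i,T_{i,l}}(u)\big|=O_p(\epsilon).$$
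Finally,
$$\eta_n:=(k\Delta)^{\frac1{r\vee1}-\frac12}+T^{1-r/2}+\frac{\epsilon}{\sqrt{\Delta\,T^{m-2}}}\longrightarrow0.\tag{3.2}$$

The errors may be biased and arbitrarily dependent. In the observation scheme of Chong and Todorov (2024), with strike mesh $\delta$ and fixed $k$, one can take $\epsilon=(\delta/\sqrt T)^{1/2}+\delta|\log T|/\sqrt T$; see the proof of their Theorem 4.1.

At each date we interpolate the principal logarithm of the characteristic function by a polynomial in the tenor. That is, we solve
$$\sum_{a=1}^mT_{i,l}^{\,a}\,\widehat p_{a,i}=\log\widehat{\mathcal L}_{i,l},\qquad l=1,\dots,m,\tag{3.3}$$
and set
$$\widehat c_{1,i}=x_{t_i},\qquad\widehat c_{j,i}=\Re\big[\widehat p_{j-1,i}/(\mathrm iu)^j\big],\quad j=2,\dots,m+1.$$
Define the normalized increments
$$Y_i=\Delta^{-1/2}(\widehat c_{j,i}-\widehat c_{j,i-1})_{j=1}^m,\qquad Z_i=\Delta^{-1/2}(W_{t_i}-W_{t_{i-1}}),$$
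and let $g$ be the matrix with columns $g_1,\dots,g_m$.

**Proposition 3.1.** *Under Assumptions A and B,*
$$\max_{j\le m+1}|\widehat c_{j,0}-c_j|=O_p(\eta_n),\qquad\Big(\frac1k\sum_{i=1}^k|Y_i-g^\top Z_i|^2\Big)^{1/2}=O_p(\eta_n).$$

In particular, one date suffices for $LV_t$, in line with Todorov (2021).

## 4 The Volatility of Volatility Estimator

Let $G=g^\top g$ be the spot covariance matrix of $(c_1,\dots,c_m)$, and let $\widehat G=k^{-1}\sum_iY_iY_i^\top$ be its realized counterpart. For $j=2,\dots,m+1$, let $A_j$ be the $m\times m$ matrix with ones at the positions $(a,a')$ such that $a+a'=j$, and zeros elsewhere. Then (2.2) reads
$$\operatorname{tr}(A_jG)=2(j-1)c_j.\tag{4.1}$$

We correct the realized variance $\widehat G_{22}$ by the amounts by which $\widehat G$ violates (4.1). For a ridge parameter $\kappa_n>0$, put
$$\widehat H_{jj'}=\operatorname{tr}(A_j\widehat GA_{j'}\widehat G),\qquad\widehat h_j=(\widehat GA_j\widehat G)_{22},\qquad\widehat\beta=(\widehat H+\kappa_nI)^{-1}\widehat h.$$
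The estimator is
$$\widehat{VV}_t=4F'(2\widehat c_{2,0})^2\,\widehat\Gamma,\qquad\widehat\Gamma=\widehat G_{22}-\sum_{j=2}^{m+1}\widehat\beta_j\Big(\operatorname{tr}(A_j\widehat G)-2(j-1)\widehat c_{j,0}\Big).\tag{4.2}$$

Two $\mathcal F_t$-measurable objects govern its behavior, and neither is needed to compute it. The first is $d_t=\operatorname{rank}g$, the number of Brownian motions that locally move $c_1,\dots,c_m$. For the second, set
$$Q_j=gA_jg^\top=\sum_{a+a'=j}g_ag_{a'}^\top .$$
Let $R_t$ be the residual of the orthogonal projection of $g_2g_2^\top$ on the span of $Q_2,\dots,Q_{m+1}$. Matrices carry the Frobenius norm $\|\cdot\|$.

**Theorem 4.1.** *Suppose that Assumptions A and B hold, that $\kappa_n\to0$ and that $\eta_n^2=O(\kappa_n)$. Then, on the event $\{R_t=0,\ d_t\le k\}$,*
$$\widehat{VV}_t-VV_t=O_p(\eta_n+\kappa_n).$$

There is no term $k^{-1/2}$, so $k$ may stay fixed. Any $\kappa_n$ between $\eta_n^2$ and $\eta_n$ gives the rate $\eta_n$. For fixed $k$, this rate is $\sqrt\Delta$ whenever $r<1$, $T^{2-r}=O(\Delta)$ and $\epsilon=O(\Delta T^{m/2-1})$. The next result shows that the condition $R_t=0$ is the rule.

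**Proposition 4.2.**

1. *If $m\ge3$ and $d_t\le2$, then $R_t=0$.*
2. *Let $d\ge2$ and $m\ge d(d+1)/2$. For all $(g_1,\dots,g_m)\in\mathbb R^{d\times m}$ outside the zero set of a nonzero polynomial, the matrices $Q_2,\dots,Q_{m+1}$ span all symmetric $d\times d$ matrices. In that case $d_t=d$ and $R_t=0$.*

Suppose the spot covariance matrix of $(x,\sigma^2)$ is a smooth function of $(x,\sigma^2)$. By (2.2), so is every $c_j$, and hence $d_t\le2$. This covers the Heston, exponential Ornstein–Uhlenbeck and one-factor local-stochastic volatility models. Any number of further factors may drive drifts and jump intensities. In all these cases **three maturities at three dates suffice**.

As an example with $d_t=3$, take the two-factor Heston model $\sigma^2=v_1+v_2$, with volatility parameters $\xi_l>0$ and correlations $|\rho_l|<1$. Here (2.2) gives
$$\sum_jc_jz^{j-1}=x+v_1\phi_1(z)+v_2\phi_2(z),\qquad 2\phi_l'=1+2\rho_l\xi_l\phi_l+\xi_l^2\phi_l^2,\quad\phi_l(0)=0.$$
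Each $\phi_l$ is a nonconstant Möbius function of $e^{\mathrm i\omega_lz}$, where $\omega_l=\xi_l(1-\rho_l^2)^{1/2}$. If $\omega_1/\omega_2$ is irrational, the functions $1,\phi_1,\phi_2,\phi_1^2,\phi_1\phi_2,\phi_2^2$ are therefore linearly independent. Hence $R_t=0$ for large $m$, and four dates suffice.

When $R_t\ne0$, the estimator still averages, but only the part $R_t$ has to be learned in this way. Let $\rho_t=g_1^\top g_2/(|g_1||g_2|)$, with $\rho_t=0$ if $g_2=0$. Let $A_*$ be the $m\times m$ matrix whose only nonzero entry is a one at position $(2,2)$, and write $A(\beta)=\sum_j\beta_jA_j$.

**Theorem 4.3.** *Suppose that Assumptions A and B hold, with $k\to\infty$, $\sqrt k\,\eta_n\to0$, $\kappa_n\to0$ and $\eta_n=O(\kappa_n)$. Then $\sqrt k(\widehat{VV}_t-VV_t)$ converges stably in law to a centered mixed normal variable with conditional variance*
$$\mathrm{AVar}_t=32F'(\sigma_t^2)^4\|R_t\|^2\le2(1-\rho_t^2)^2\,VV_t^2.$$
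*A consistent estimator of $\mathrm{AVar}_t$ is $32F'(2\widehat c_{2,0})^4\operatorname{tr}\big[((A_*-A(\widehat\beta))\widehat G)^2\big]$.*

The realized variance of the true volatility has asymptotic variance $2VV_t^2$. With negligible noise, the estimator of Chong and Todorov (2024) has $6VV_t^2$, the excess being the cost of its robustness to noise. At the value $\rho=-0.9$ of their simulations, our bound is about $0.072\,VV_t^2$.

**Remark 4.4.** Our estimator asks more of each cross-section, but it can use fewer quotes in total. In the scheme of Chong and Todorov (2024), a cross-section has about $\sqrt T/\delta\approx\epsilon^{-2}$ quotes near the money. Their error is of order $k^{-1/2}(1+\epsilon^2/\Delta)$ with $k^2\Delta\to0$. An error of size $a$ thus takes $k\epsilon^{-2}\gtrsim a^{-6}$ such quotes.

For $d_t\le2$ and $r<1$, Theorem 4.1 attains the same error with $m=3$, $k=2$, $\Delta=a^2$ and $T=a^{2/(2-r)}$. This takes $a^{-4-2/(2-r)}$ quotes, which is $a^{-5}$ when $r=0$.

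Table 1 collects the rates for the spot quantity when observation errors and maturity biases are negligible and jumps have finite variation.

**Table 1: Estimation of Spot Volatility of Volatility**

| Data and method | Number of dates | Error |
|---|---|---|
| Returns | growing | $\Delta^{1/8}$ |
| Options, Chong and Todorov (2024) | growing | close to $\Delta^{1/4}$ |
| True volatility, realized variance | growing | $\Delta^{1/4}$ |
| Options, Theorem 4.1 | $d+1$ | $\Delta^{1/2}$ |

## 5 Lower Bounds

We now give the econometrician far more data per date than (4.2) uses. Let $t=0$, let $F$ be the identity, and fix any $K\ge1$.

**Assumption C.** The number $k$ is fixed and $T,\Delta\to0$. At each date $t_0,\dots,t_k$ we observe $x$ and at most $T^{-K}$ option prices. The strikes are at most $T^{-K}$ and the tenors at most $KT$. Both are deterministic and otherwise arbitrary. The observation errors are i.i.d. $N(0,T^{2K})$ and independent of the state.

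**Theorem 5.1.** *Let $d\ge2$ and $m\ge d(d+1)/2$. There are two families of models without jumps and with $\mathbb P=\mathbb Q$, each indexed by a parameter $\Lambda$ in a Euclidean ball $U$. All of them satisfy Assumption A, and $d_0=d$ and $R_0=0$ for almost every $\Lambda$. Under Assumption C, every sequence of estimators of $VV_0$ has the following properties.*

1. *In the first family, which has exactly $d$ Brownian motions, let $k\le d-1$. Then the set of $\Lambda$ for which the estimators are consistent has Lebesgue measure zero.*
2. *In the second family, let $k$ be arbitrary. Then the set of $\Lambda$ for which their error is $o_p(\sqrt\Delta)$ has Lebesgue measure zero.*

These bounds match Theorem 4.1 within the same experiment. In the models above, a log-strike grid of mesh $T^{K/2}$ on $[x_0-1,x_0+1]$ gives $\epsilon=T^{(K-3)/2}$. Indeed, the integrand in (3.1) has Lipschitz constant $O(u)$ there, and its tails are exponentially small. For $\Delta=T^2$ and $K$ large, the estimator (4.2) with $k=d$ and $\kappa_n=\sqrt\Delta$ therefore has error $O_p(\sqrt\Delta)$ for almost every $\Lambda$.

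Part 1 also shows that no fixed number of dates works for all $d$. Estimators based on one or two dates can be consistent only under restrictions beyond Assumption A.

## 6 Conclusion

Options say more about the volatility of volatility than the sampled volatility path does. The smile at one date fixes certain sums of spot covariances of its own coefficients. A few moves of the smile reveal the linear relations among their shocks. Together these generically determine the volatility of volatility from exactly $d+1$ dates. We leave open the treatment of volatility jumps that occur without a price jump, and the behavior of the estimator at realistic noise levels.

## Appendix A Expansion of the Characteristic Function

Let $\mathcal O(a)$ be the class of complex functions $f(X,u)$, $u\ge1$, such that $u^{-a}f(\cdot,u)$ is regular, with coordinates and bounds independent of $u$. Let $\mathcal S(j)$ consist of the functions
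$$f=(\mathrm iu)^jf_0+(\mathrm iu)^{j-1}f_1+\mathcal O(j-2+r),$$
where $f_0$ and $f_1$ are real, regular and independent of $u$. We call $f_0$ the leading coefficient.

Since $0\le r<2$, we have $\mathcal S(j)\subset\mathcal O(j)$. Also $\mathcal S(j)\mathcal S(j')\subset\mathcal S(j+j')$, and leading coefficients multiply. Elements of $\mathcal S(j-1)$ belong to $\mathcal S(j)$ with leading coefficient zero.

**Theorem A.1.** *Under Assumption A, there are functions $p_a\in\mathcal S(a+1)$, $a\ge1$, with leading coefficients $c_{a+1}$ and the following property. For all $M\ge2$ and $K>0$, there is a constant $C$ such that, for all $s$, all large $u$ and all $\tau\le K/u^2$,*
$$\Big|\log\mathcal L_{s,\tau}(u)-\sum_{a=1}^M\tau^ap_a(X_s,u)\Big|\le Cu^{-M}\quad\text{a.s.}$$
*In this range, $\mathcal L_{s,\tau}(u)$ stays in a compact subset of the open right half-plane.*

We abbreviate $\int_E\int_{\mathbb R}\varphi\lambda\,dz\,\pi(dw)$ by $\int\varphi\lambda$, and a subscript restricts the marks. A tempered $\varphi$ *vanishes to order $n$* if $\partial_z^j\varphi(X,0,w)=0$ for $j<n$ and $w\in E_0$. Put $E_*=E$ if $r<1$, and $E_*=E_1$ if $r>1$.

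**Lemma A.2.** *Let $\varphi$ be tempered, uniformly in $u$ if it depends on $u$, and let it vanish to order $n$. Then*
$$\begin{aligned}\int(e^{\mathrm iuz}-1-\mathrm iuz)\lambda&=-\mathrm iu\int_{E_*}z\lambda+\mathcal O(r),\\ \int(e^{\mathrm iuz}-1)\varphi\lambda&=-\int_{E_*}\varphi\lambda+\mathcal O(r-1)&&\text{if }n=1,\\ \int e^{\mathrm iuz}\varphi\lambda&=\mathcal O(r-n)&&\text{if }n\ge2.\end{aligned}$$

*Proof.* The first line corresponds to $\varphi=1$ and $n=0$. On $E_1$, integration by parts shows that $\int e^{\mathrm iuz}\varphi\lambda$ decays faster than any power of $u$. This gives the stated contribution of $E_1$ in all three lines.

On $E_0$ we have $|\partial_z^j(\varphi\lambda)|\le C_j|z|^{n-1-r-j}$. Let $\Pi(uz)$ be the sum of the Taylor terms of $e^{\mathrm iuz}$ of degree less than $r-n$, so that $\Pi=0$ if $n>r$. All three claims reduce to
$$\int_{E_0}(e^{\mathrm iuz}-\Pi(uz))\varphi\lambda=\mathcal O(r-n).$$

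Take a smooth cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $j_0$ be the least nonnegative integer above $r-n$. The part of the integral with weight $\chi(uz)$ is at most
$$Cu^{j_0}\int_0^{2/u}z^{j_0+n-1-r}dz\le Cu^{r-n}.$$
In the part with weight $1-\chi(uz)$, a term of $\Pi$ of degree $j$ contributes at most $Cu^j\int_{1/u}^\infty z^{j+n-1-r}dz\le Cu^{r-n}$. For the term $e^{\mathrm iuz}$, we integrate by parts $n+1$ times and obtain the bound $Cu^{-n-1}\int_{1/u}^\infty z^{-2-r}dz\le Cu^{r-n}$. Derivatives in $X$ obey the same estimates. ∎

*Proof of Theorem A.1.* Write $Jf=f(X+\gamma)-f(X)$, and let
$$\mathcal Af=\sum_lb_l\partial_lf+\tfrac12\sum_{l,l'}s_l^\top s_{l'}\partial_l\partial_{l'}f+\int\Big(Jf-\sum_l\gamma_l\partial_lf\Big)\lambda .$$
If $f$ is regular, then $Jf$ is tempered and vanishes to order one, and the last integrand vanishes to order two. So $\mathcal A$, $D$ and $f\mapsto\int_{E_*}Jf\,\lambda$ are real linear operators that preserve each class $\mathcal O(a)$ and $\mathcal S(j)$.

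By Itô's formula, for regular $\psi$ the drift of $e^{\mathrm iux+\psi(X)}$ is this process multiplied by
$$H(\psi)=p_1+\mathcal A\psi+\mathrm iu\,g_1^\top D\psi+\tfrac12D\psi^\top D\psi+\int(e^{\mathrm iuz}-1)J\psi\,\lambda+\int e^{\mathrm iuz}(e^{J\psi}-1-J\psi)\lambda,$$
where
$$p_1=\mathrm iub_1+\tfrac12(\mathrm iu)^2\sigma^2+\int(e^{\mathrm iuz}-1-\mathrm iuz)\lambda.$$
By Lemma A.2, $p_1\in\mathcal S(2)$, with leading coefficient $c_2$.

Define the other $p_a$ by matching powers of $\tau$ in $\partial_\tau\psi=H(\psi)$, for the formal series $\psi=\sum_a\tau^ap_a$:
$$\begin{aligned}(a+1)p_{a+1}={}&\mathrm iu\,g_1^\top Dp_a+\tfrac12\sum_{a_1+a_2=a}Dp_{a_1}^\top Dp_{a_2}+\mathcal Ap_a+\int(e^{\mathrm iuz}-1)Jp_a\,\lambda\\&+\sum_{n=2}^a\frac1{n!}\sum_{a_1+\dots+a_n=a}\int e^{\mathrm iuz}Jp_{a_1}\cdots Jp_{a_n}\,\lambda.\end{aligned}\tag{A.1}$$

Suppose that $p_1,\dots,p_a$ are as claimed. By the lemma, the third and fourth terms lie in $\mathcal S(a+1)+\mathcal O(a+r)$. A product of $n$ factors in the last line has size $u^{a+n}$ and vanishes to order $n$, so its integral is in $\mathcal O(a+r)$. All these terms belong to $\mathcal S(a+2)$ with leading coefficient zero.

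The first two terms belong to $\mathcal S(a+2)$. Their leading coefficients add up to $\frac12\sum_{j+j'=a+2}g_j^\top g_{j'}=(a+1)c_{a+2}$. This completes the induction.

Now let $\psi_\tau=\sum_{a\le M}\tau^ap_a$ with $\tau\le K/u^2$. This function is regular uniformly in $\tau$ and $u$, and its imaginary part tends to zero uniformly as $u\to\infty$.

In $H(\psi_\tau)$, replace $e^{J\psi_\tau}$ by its Taylor polynomial of degree $M-1$ in $J\psi_\tau$. The remainder is uniformly tempered and vanishes to order $M$, so it contributes $O(u^{r-M})$. What is left is a polynomial in $\tau$. By (A.1), its terms of degree less than $M$ sum to $\partial_\tau\psi_\tau$. By the estimates just made, a term of degree $a\ge M$ is $O(\tau^au^{a+2})=O(u^{2-M})$. Hence
$$|H(\psi_\tau)-\partial_\tau\psi_\tau|\le Cu^{2-M}.$$

The process $\exp\{\mathrm iu(x_v-x_s)+\psi_{s+\tau-v}(X_v)\}$, $v\in[s,s+\tau]$, is therefore bounded and has drift $O(u^{2-M})$. Taking conditional expectations gives
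$$|\mathcal L_{s,\tau}(u)-e^{\psi_\tau(X_s)}|\le Cu^{-M}.$$
Both assertions follow, because $\psi_\tau$ is bounded and nearly real. ∎

## Appendix B Proofs

Bounds in probability and stable limits for functionals of $(X,W)$ on bounded time intervals pass from $\mathbb Q$ to $\mathbb P$ by local equivalence. We derive them under $\mathbb Q$.

### B.1 Proof of Proposition 3.1

*Step 1: the true coefficients.* Let $\ell=k\Delta$ and $j\le m$. Decompose
$$\Delta^{-1/2}\big(c_j(X_{t_i})-c_j(X_{t_{i-1}})\big)-g_j^\top Z_i$$
by Itô's formula. The drift term is $O(\sqrt\Delta)$. The Brownian term is $O(\sqrt\ell)$ in $L^2$, since $\mathbb E|g_j(X_s)-g_j(X_t)|^2\le C\ell$ for $s\in[t,t+\ell]$.

Fix $B\ge1$. Call a jump small if $w\in E_0$ and $|z|\le B\ell^{1/r}$, and large otherwise. The probability of a large jump in $[t,t+\ell]$ is at most $C(\ell+B^{-r})$. After normalization, the compensator of the large jumps contributes $O(\sqrt\Delta(1+\ell^{1/r-1}))$. The compensated small jumps contribute $O((B\ell^{1/r})^{1-r/2})$ in $L^2$. If $E_0$ is empty, the terms involving $r$ are absent.

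Since $B$ is arbitrary, the root mean square over $i$ of the displayed difference is $O_p(\ell^{1/(r\vee1)-1/2})$.

*Step 2: the interpolation error.* The system (3.3) for the unknowns $T^a\widehat p_{a,i}$ has a Vandermonde-type matrix. Its inverse is a smooth function of $i\Delta/T\in[0,1/2]$. Theorem A.1 and Assumption B thus give, for $M>m$, $2\le j\le m+1$ and uniformly in $i$,
$$\widehat c_{j,i}=\Re\frac{p_{j-1}(X_{t_i},u)}{(\mathrm iu)^j}+\sum_{a=m+1}^MT^{a-j+1}\omega_{j,a}\Big(\frac{i\Delta}T\Big)\Re\frac{p_a(X_{t_i},u)}{(\mathrm iu)^j}+O_p\big((\epsilon+T^{M/2})T^{1-j/2}\big),$$
with smooth real functions $\omega_{j,a}$. We treat the three terms in turn.

Taking the real part removes the second coefficient of $p_{j-1}$. So the first term is $c_j(X_{t_i})$ plus $T^{1-r/2}$ times a uniformly regular function of $X_{t_i}$. This remainder and its normalized increments are $O(T^{1-r/2})$ in $L^2$.

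A summand with $a\ge j+1$ is $T$ times a uniformly bounded and Lipschitz function of $i\Delta/T$ and finitely many coordinates of $X_{t_i}$. It is $O(T)$, and its normalized increments are $O(\sqrt\Delta+T)$ in $L^2$. The only other case is $a=j=m+1$, for which no increment is needed. There the leading term of $p_a/(\mathrm iu)^j$ is imaginary, so the summand is $O(T(1+u^{r-1}))=O(T^{1-r/2})$.

Finally, choose $M\ge m+K$. For $j\le m$, the last term divided by $\sqrt\Delta$ is $O_p(\eta_n)$. For $j=m+1$, the last term itself is $O_p(\eta_n)$, because $\Delta\le T$. Together with Step 1 this proves the proposition. ∎

### B.2 Proof of Theorems 4.1 and 4.3

We work on $\{d_t\le k\}$ and drop the subscripts of $\eta_n$, $\kappa_n$ and $R_t$. Both theorems assume $\eta^2=O(\kappa)$.

Project the $Z_i$ on the column space of $g$, which leaves $g^\top Z_i$ unchanged. We regard $Q_j$, $R$ and $S=k^{-1}\sum_iZ_iZ_i^\top$ as operators on this space. Given $\mathcal F_t$, the $Z_i$ are i.i.d. standard normal in $d_t$ dimensions. Hence $S$, $S^{-1}$ and $\sqrt k(S-I)$ are $O_p(1)$. This is where $k\ge d_t$ is used.

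Let $\mathbf Y$ and $\mathbf Z$ have rows $Y_i^\top/\sqrt k$ and $Z_i^\top/\sqrt k$. Proposition 3.1 says that $\|\mathbf Y-\mathbf Zg\|=O_p(\eta)$. Therefore, uniformly over symmetric matrices $A$,
$$\mathbf YA\mathbf Y^\top=\mathbf Z\,gAg^\top\mathbf Z^\top+O_p(\eta)\|A\|,\qquad\widehat G=g^\top Sg+O_p(\eta).\tag{B.1}$$
For symmetric $B$ and $B'$, the Frobenius inner product of $\mathbf ZB\mathbf Z^\top$ and $\mathbf ZB'\mathbf Z^\top$ is $\operatorname{tr}(BSB'S)$. In particular, $\|B\|\le O_p(1)\|\mathbf ZB\mathbf Z^\top\|$.

Write $Q(v)=\sum_jv_jQ_j$. Let $\beta$ be the vector orthogonal to the kernel of $Q(\cdot)$ for which $R=g_2g_2^\top-Q(\beta)$. Set
$$v=\widehat\beta-\beta,\qquad N=\|Q(v)\|+\sqrt\kappa\,|v|.$$
Multiplying $(\widehat H+\kappa I)\widehat\beta=\widehat h$ by $v^\top$ gives
$$\|\mathbf YA(v)\mathbf Y^\top\|^2+\kappa|v|^2=\operatorname{tr}\big[\mathbf Y(A_*-A(\beta))\mathbf Y^\top\,\mathbf YA(v)\mathbf Y^\top\big]-\kappa\beta^\top v.\tag{B.2}$$
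By (B.1) and $\eta^2=O(\kappa)$, the quantity $N^2$ is at most $O_p(1)$ times the left side.

On the right side, the choice of $\beta$ gives $|\beta^\top v|\le O_p(1)\|Q(v)\|$. Since $R$ is orthogonal to $Q(v)$, we also have
$$|\operatorname{tr}(RSQ(v)S)|\le O_p(k^{-1/2})\|R\|\|Q(v)\|.$$
By (B.1), the right side of (B.2) is thus at most
$$O_p(1)\Big[\big(\|R\|k^{-1/2}+\eta+\kappa\big)\|Q(v)\|+\big(\|R\|\eta+\eta^2\big)|v|\Big].$$
It follows that
$$N\le O_p(1)\Big[\|R\|\big(k^{-1/2}+\eta/\sqrt\kappa\big)+\eta+\kappa\Big].\tag{B.3}$$

Next, (4.1) gives the exact identity
$$\widehat\Gamma-|g_2|^2=\operatorname{tr}\big[(A_*-A(\widehat\beta))(\widehat G-G)\big]+\sum_j2(j-1)\widehat\beta_j(\widehat c_{j,0}-c_j).$$
By (B.1) and Proposition 3.1, the right side equals $\operatorname{tr}[(R-Q(v))(S-I)]+O_p(\eta)(1+|v|)$. Hence
$$\widehat\Gamma-|g_2|^2=\operatorname{tr}[R(S-I)]+O_p(\eta)+O_p\big(k^{-1/2}+\eta/\sqrt\kappa\big)N.\tag{B.4}$$
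Also $F'(2\widehat c_{2,0})=F'(\sigma_t^2)+O_p(\eta)$. On $\{R=0\}$, (B.3) and (B.4) now prove Theorem 4.1.

Under the conditions of Theorem 4.3 we have $\eta/\sqrt\kappa=O(\sqrt\eta)$. So $N=O_p(k^{-1/2}+\sqrt\eta+\kappa)=o_p(1)$, and
$$\eta N/\sqrt\kappa=O_p\big(\sqrt{\eta/k}+\eta\big)=o_p(k^{-1/2}).$$
The remainder in (B.4) is therefore $o_p(k^{-1/2})$.

For the unprojected increments, $k^{-1/2}\sum_i(Z_iZ_i^\top-I)$ has a Gaussian limit. The convergence is stable, and the limit is independent of the original space. Indeed, these sums are functions of the increments of $W$ after $t$, and they are eventually independent of the increments after any fixed $t'>t$. Hence $\sqrt k\operatorname{tr}[R(S-I)]$ converges stably to a centered mixed normal variable with variance $2\|R\|^2$. This is the central limit theorem.

Consistency of the variance estimator follows from
$$\operatorname{tr}\big[((A_*-A(\widehat\beta))\widehat G)^2\big]^{1/2}=\|\mathbf Y(A_*-A(\widehat\beta))\mathbf Y^\top\|=\|\mathbf ZR\mathbf Z^\top\|+o_p(1)=\|R\|+o_p(1).$$

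For the bound on the variance, let $\alpha=g_1^\top g_2/|g_1|^2$. Then
$$g_2g_2^\top-\alpha Q_3+\alpha^2Q_2=(g_2-\alpha g_1)(g_2-\alpha g_1)^\top,$$
so $\|R\|\le|g_2-\alpha g_1|^2=(1-\rho_t^2)|g_2|^2$. ∎

### B.3 Proof of Proposition 4.2

*Part 1.* We have $g_1\ne0$. If $g_2$ is a multiple of $g_1$, then $g_2g_2^\top$ is a multiple of $Q_2$. Otherwise $g_3=\alpha_1g_1+\alpha_2g_2$, and
$$g_2g_2^\top=Q_4-2\alpha_1Q_2-\alpha_2Q_3.$$
In both cases $R_t=0$. The trace of the last identity is (1.1).

*Part 2.* Let $d'=d(d+1)/2$. The determinant of $(Q_2,\dots,Q_{d'+1})$ in a basis of the symmetric matrices is a polynomial in $g_1,\dots,g_{d'}$. It suffices to find one point where it does not vanish.

The matrix $Q_{j+2}$ is the coefficient of $z^j$ in $f(z)f(z)^\top$, where $f(z)=\sum_ag_az^{a-1}$. Take $f_0(z)=(e^{2z},e^{4z},\dots,e^{2^dz})^\top$. The entries of $f_0f_0^\top$ on and above the diagonal are exponentials with $d'$ distinct exponents. By the Vandermonde determinant, its first $d'$ Taylor coefficients form a basis.

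This property survives rotating $f_0$ and multiplying it by an analytic scalar function that is nonzero at the origin. A rotation of $f_0/|f_0|$ thus gives a spanning configuration with the additional properties
$$g_1=(1,0,\dots,0)^\top,\qquad\operatorname{tr}Q_j=0\quad(j\ge3).\tag{B.5}$$
We use this configuration below. ∎

### B.4 Proof of Theorem 5.1

We build models in which option prices depend, up to negligible errors, only on $x$ and a vector $q$, while the loadings of $q$ are hidden. The following lemma then rules out estimation.

**Lemma B.1.** *Let $\Phi_n$ and $\Phi$ be $C^1$ maps from an open subset of a Euclidean space into another Euclidean space, with $\Phi_n\to\Phi$ locally in $C^1$. Let $\Gamma$ be a real $C^1$ function such that $(\Phi,\Gamma)$ has a surjective derivative almost everywhere. Then, for any Borel functions $f_n$, the set $\{p:f_n(\Phi_n(p))\to\Gamma(p)\}$ has Lebesgue measure zero.*

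*Proof.* Near a point of surjectivity, add linear coordinates $L$ so that $(\Phi,\Gamma,L)$ has an invertible derivative. On a small ball and for large $n$, the maps $(\Phi_n,\Gamma,L)$ are injective, have Jacobians bounded away from zero, and take values in a fixed bounded set.

By a change of variables and Fubini's theorem, the part of the ball where $|f_n\circ\Phi_n-\Gamma|\le e$ has measure at most $Ce$, for every $e>0$. By Fatou's lemma, the set of convergence within the ball obeys the same bound. Let $e\to0$ and cover the points of surjectivity by countably many such balls. ∎

*Step 1: the models.* Fix an integer $M>\max(6K,m)$. Let $\mathcal P$ be the Euclidean space of tuples $q=(q_1,\dots,q_M)$ of real polynomials in $\zeta$ with $\deg q_a\le a-1$. Let $\Lambda=(\Lambda^2,\dots,\Lambda^d)\in\mathcal P^{d-1}$.

For $q_1>0$, put $\sigma=\sqrt{2q_1}$ and $q_{M+1}=0$. Define $b,\Lambda^1\in\mathcal P$ as functions of $(q,\Lambda)$ by requiring that each $b_a$ be constant in $\zeta$ and that
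$$b_a+\sigma\zeta\Lambda_a^1=(a+1)q_{a+1}-\tfrac12\zeta(\zeta-1)\sum_{l=1}^d\sum_{a_1+a_2=a}\Lambda^l_{a_1}\Lambda^l_{a_2},\qquad a=1,\dots,M.\tag{B.6}$$
The right side has degree at most $a$ and involves $\Lambda^1_{a'}$ only for $a'<a$. So (B.6) has a unique solution, which is smooth in $q$ and polynomial in $\Lambda$.

The state $(x,q,\Lambda)$ solves
$$dx=-\tfrac12\sigma^2dt+\sigma\,dW^1,\qquad dq=b\,dt+\sum_{l=1}^d\Lambda^l\,dW^l,\qquad d\Lambda=\iota\,dB.\tag{B.7}$$
Here $B$ is an independent Brownian motion. We take $\iota=0$ in the first family and $\iota=1$ in the second. The initial values are $x=0$, $q=q^\circ=(\frac12,0,\dots,0)$ and a point $\Lambda$ of the open unit ball $U$.

Outside $\mathcal N=\{|q-q^\circ|<\frac14,\ |\Lambda|<3\}$, we modify $\sigma$ and the coefficients of $q$ so that they become regular, with $\sigma>0$. Then Assumption A holds.

The coefficient of $\zeta^a$ in (B.6) is the recursion (2.2). By induction, on $\mathcal N$ and for $a\le M$, the coefficient of $\zeta^{a-1}$ in $q_a$ is $c_{a+1}$, and that in $(\Lambda_a^1,\dots,\Lambda_a^d)$ is $g_{a+1}$.

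At $q^\circ$, the $g_j$ are polynomials in $\Lambda$. As $\Lambda$ ranges over $\mathcal P^{d-1}$, the last $d-1$ components of $g_2,\dots,g_m$ are arbitrary. The first components are then forced by $\operatorname{tr}Q_j=0$ for $3\le j\le m+1$. So the configuration (B.5) is attained, and the determinant of Section B.3 is a nonzero polynomial in $\Lambda$. Thus $d_0=d$ and $R_0=0$ for almost every $\Lambda\in U$. Moreover,
$$VV_0=\Gamma(\Lambda):=4\sum_{l=2}^d(\Lambda_1^l)^2.$$

*Step 2: options reveal only $q$.* Let $\zeta=\frac12+\mathrm iv$, so that $\zeta(\zeta-1)=-|\zeta|^2$. Put
$$\psi_\tau(q)=\zeta(\zeta-1)\sum_{a=1}^M\tau^aq_a(\zeta).$$
Start the state in a compact subset of $\mathcal N$, and let $\tau$ be small.

Suppose first that $|\zeta|\le\tau^{-2/3}$. Then $\tau|\zeta|\le\tau^{1/3}$, and so $\Re\psi_{\tau'}\le-\tau'|\zeta|^2/8$ on $\mathcal N$ for all $\tau'\le\tau$. Apply Itô's formula to $\exp\{\zeta(x_s-x_0)+\psi_{\tau-s}(q(s))\}$ up to the exit time from $\mathcal N$. By (B.6), all powers of $\tau-s$ up to $M$ cancel in the drift. What remains is at most $Ce^{(x_s-x_0)/2}\tau^{M+1}|\zeta|^{M+3}$ in modulus.

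The probability of an exit before $\tau$ is smaller than any power of $\tau$, and $e^{x-x_0}$ is a martingale. With the Cauchy–Schwarz inequality we obtain
$$\big|\mathbb Ee^{\zeta(x_\tau-x_0)}-e^{\psi_\tau(q(0))}\big|\le C\tau^{M/3}.\tag{B.8}$$

Suppose next that $|\zeta|>\tau^{-2/3}$. Condition at time $\tau-\tau'$, where $\tau'=|\zeta|^{-3/2}$. Except on an event of negligible probability, the state then lies in a slightly larger compact subset of $\mathcal N$. Applying (B.8) with $\tau'$ gives
$$\big|\mathbb Ee^{\zeta(x_\tau-x_0)}\big|\le e^{-|\zeta|^{1/2}/8}+C\tau^{M/3}\le C'\tau^{M/3}.$$

We pass to option prices by the formula of Lewis (2001), which follows from the Fourier transform of $e^{-|\cdot|/2}$:
$$O_{s,\tau}(y)=e^{x_s\wedge y}-\frac{e^{(x_s+y)/2}}{2\pi}\int_{\mathbb R}\frac{e^{\mathrm iv(x_s-y)}\,\mathbb E_se^{\zeta(x_{s+\tau}-x_s)}}{v^2+1/4}\,dv.$$
With probability tending to one, each sampled option price is therefore within $CT^{M/3-K/2}$ of a known function of $(x_{t_i},q(t_i))$.

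Replacing the prices by these functions changes the conditional law of the noisy data by $O(T^{M/3-2K})=o(1)$ in total variation. We may thus assume that the estimator is a Borel function of $(x_{t_i},q(t_i))_{i\le k}$ and of independent noise variables.

*Step 3: rescaling.* Put $h=\sqrt\Delta$ and measure time in units of $\Delta$. On $[0,k]$, the state solves (B.7) with the drift multiplied by $h^2$ and the diffusion coefficients by $h$. Only laws matter, so we use the same Brownian motions for all $n$. Let $\omega$ collect them and all noise variables.

Below we shift the Brownian motions by deterministic paths that depend on finitely many parameters and have bounded Cameron–Martin norm. The corresponding densities are bounded in $L^2$, so the shifts preserve convergence in probability.

We also use a standard fact (Kunita, 1990, Section 4.6). An equation with smooth bounded coefficients and bounded derivatives has a solution that is almost surely smooth in its initial value, and the derivatives solve the differentiated equations. Treating $h$ and the shift parameters as constant extra coordinates with bounded range, we obtain joint smoothness in all of them, including at $h=0$.

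*Step 4: proof of part 1.* It suffices to take $k=d-1$. Add a drift $z_i\in(0,1)^d$ to $W$ on $[i-1,i]$. Let $\Phi_n(\Lambda,z)$ be $h^{-1}$ times the vector of the $k$ increments of $(x,q)$. The initial value of $(x,q)$ is known, so for fixed $\omega$ the estimator is a function of $\Phi_n$.

By Step 3, almost surely and locally in $C^1$,
$$\Phi_n\to\Phi=\Big(Z_i^1,\ \sum_{l=1}^d\Lambda^lZ_i^l\Big)_{i\le k},\qquad Z_i=W_i-W_{i-1}+z_i,$$
where $\Lambda^1=\Lambda^1(q^\circ,\Lambda)$. The map $(\Phi,\Gamma)$ is polynomial in $(\Lambda,Z)$.

Consider a point where $Z_i$ is the $(i+1)$th unit vector for every $i$ and $\Gamma(\Lambda)\ne0$. There $\Phi=(0,\Lambda^{i+1})_{i\le k}$. Varying $\Lambda$ and the $Z_i^1$ shows that the derivative of $\Phi$ is surjective. The curve $\vartheta\mapsto(\vartheta\Lambda,Z/\vartheta)$ leaves $\Phi$ fixed and multiplies $\Gamma$ by $\vartheta^2$. Hence the derivative of $(\Phi,\Gamma)$ is surjective at this point. As the map is polynomial, it is surjective almost everywhere.

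Suppose the estimator is consistent for all $\Lambda$ in a set $U'$ of positive measure. It then converges to $\Gamma(\Lambda)$ in measure as a function of $(\Lambda,z,\omega)$ with $\Lambda\in U'$, and so almost everywhere along a subsequence. By Fubini's theorem, for almost every $\omega$ it converges on a set of $(\Lambda,z)$ of positive measure. This contradicts Lemma B.1.

*Step 5: proof of part 2.* Let $e_n(\Lambda)$ be the expectation of $1\wedge(|\text{error}|/h)$ when the initial value is $\Lambda$. Suppose that $e_n\to0$ on a set $U'$ of positive measure. For $\vartheta\in(0,1)$, continuity of dilations in $L^1$ gives
$$\int_{U'}e_n((1+h\vartheta)\Lambda)\,d\Lambda\le\int_{U'}e_n(\Lambda)\,d\Lambda+\operatorname{Leb}\big((1+h\vartheta)U'\setminus U'\big)\to0.\tag{B.9}$$

We perturb the model in three ways.

- The hidden state starts at $(1+h\vartheta)\Lambda$.
- On $[i-1,i]$, we add the drift $hz_i$ to $W^1$, where $z_i\in(0,1)$.
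- To the part of $B$ that drives $\Lambda^2$, we add the path $\sum_i\xi_i\phi_i$. Here $\xi_i$ lies in the open unit ball of $\mathcal P$, and $\phi_i(s)=(s-i+1)(i-s)\mathbf 1_{[i-1,i]}(s)$.

Expand the increments of $(x,q)$ in $h$. The terms of order $h$ do not depend on $(\vartheta,z,\xi)$. Subtract them, divide by $h^2$, and call the result $\Phi_n(\vartheta,z,\xi)$. For fixed $(\Lambda,\omega)$, the estimator is a function of $\Phi_n$.

By Step 3, $\Phi_n$ converges locally in $C^1$ to the second Taylor coefficient $\Phi$. Differentiating the equation twice shows that $\Phi$ is affine. Up to terms free of $(z,\xi)$, its $i$th block is
$$\Big(z_i,\ \ \Lambda^1z_i+\Big(N_i^1\frac{\partial\Lambda^1}{\partial\Lambda^2}+N_i^2I\Big)\xi_i\Big),\qquad N_i^l=\int\phi_i\,dW^l.$$
The variables $N_i^1$ and $N_i^2$ are independent and normal, so the matrix acting on $\xi_i$ is almost surely invertible. Therefore the map $(\vartheta,z,\xi)\mapsto(\Phi,2\vartheta\Gamma(\Lambda))$ has a surjective derivative whenever $\Gamma(\Lambda)\ne0$.

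On the other hand, the target is $(1+h\vartheta)^2\Gamma(\Lambda)$. By (B.9) and Step 3,
$$h^{-1}\big(\text{estimator}-\Gamma(\Lambda)\big)\to2\vartheta\Gamma(\Lambda)$$
in measure, as a function of $(\Lambda,\vartheta,z,\xi,\omega)$ with $\Lambda\in U'$. Passing to a subsequence and fixing a typical $(\Lambda,\omega)$ again contradicts Lemma B.1. ∎
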